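\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tri}{\mathcal T}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Hh}{\mathcal H}
\newcommand{\EE}{\mathbf E}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gli}{\Gamma\text{-}\liminf}

\title{Matching energies on triangulations with non-convergent normals: a classification of the $\Gamma$-limits of the penalty terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
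\maketitle

\begin{abstract}
The penalty terms used to match functional shapes are built from three objects: the area measure, the total variation and the Dirichlet energy of a surface. In practice they are computed on a nearby triangulation. The standard consistency theorems assume that the normals of the triangulations converge, which fails for the Schwarz lantern and for noisy meshes.

We determine all the joint limits of the three objects when the triangulations project bijectively onto a closed surface, approach it in distance, and have bounded area. A limit is described by a Riemann surface, a monotone map, a measure and an intrinsic pseudodistance, linked by two inequalities. Conversely, all such data come from a sequence of shape-regular triangulations.

When the limit area has bounded density, the area and the Dirichlet energy are those of a Riemannian metric $g$, and the total variation is that of a length distance lying between the true metric and $g$. There is no other constraint. We deduce the limit of the $BV$ matching problem for triangulations of bounded slope.
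\end{abstract}

\section{Introduction}

\paragraph{Context and previous work.}
A functional shape is a surface $X$ together with a signal $f:X\to\R$. In the framework of \cite{CCT}, it is matched to a target by minimizing the sum of a penalty on $f$ and a varifold distance. The usual penalties are the $L^2$, $H^1$ and $BV$ norms. They are determined by the area measure, the Dirichlet energy and the total variation of $X$. In a computation, all three are evaluated on a triangulation $\tri_h$ close to $X$.

Nardi, Charlier and Trouv\'e \cite{NCT} asked how the geometry of $\tri_h$ affects the computed solution. They proved $\Gamma$-convergence to the continuous problem when the normals of $\tri_h$ converge uniformly at rate $O(h)$. Convergence of normals is also the hypothesis in \cite{MT}. In \cite{HPW} it is shown to be equivalent to the uniform convergence of the metric tensors, and to the norm convergence of the Laplace--Beltrami operators. The Schwarz lantern shows that some hypothesis is needed. Measured surfaces need not satisfy this one, because errors on the vertices comparable to the edge length tilt the triangles by angles of order one. These theorems do not say what is computed in that case.

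Several results show that the answer is not simple. By the theorems of Nash and Kuiper, and their polyhedral version \cite{BZ}, every Riemannian metric larger than that of $X$ is carried by surfaces close to $X$, although these need not project bijectively onto $X$. Limits of Riemannian distances can be arbitrary symmetric Finsler distances \cite{BBF}. Ivanov \cite{Iv} identified the inscribed Riemannian area as the natural cost of replacing a Finsler metric by a Riemannian one. Ntalampekos and Romney \cite{NR1,NR2} approximate every metric surface of finite area by abstract polyhedra, with areas controlled up to a constant factor. They obtain a monotone parametrization as a limit of the uniformizing maps, and we borrow this method. For quadratic energies in dimension three, a closure problem of the type studied here was solved in \cite{CS}. To our knowledge, the possible joint limits of area, total variation and Dirichlet energy have not been determined, even for surfaces of bounded slope.

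\paragraph{Contributions.}
We solve this problem for closed surfaces. We keep the bijective projection required in \cite{NCT}, and we replace the hypothesis on the normals by a bound on the total area. This bound is necessary for the matching energies to stay bounded (Remark \ref{rem:area}).

We call the limit objects \emph{lanterns}. A lantern consists of a Riemann surface $M$, a monotone map $\Phi:M\to X$, and a measure $m$ and an intrinsic pseudodistance $d$ on $M$. There are two compatibility conditions: $\Phi$ is $1$-Lipschitz for $d$, and the square root of the density of $m$ is a weak upper gradient of $d$. The measure gives the limit area, the conformal structure gives the limit Dirichlet energy, and $d$ gives the limit total variation. Our main result, Theorem \ref{thm:main}, states that \emph{the limits of triangulations of bounded area are exactly the energies of lanterns}. The area may concentrate on arbitrary null sets, and $\Phi$ need not be injective.

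The answer is simpler when the limit area has bounded density (Theorem \ref{thm:bounded}). The limits are then the triples
\[
(\vol_g,\ \TV_d,\ \Dir_g),\qquad d\ge d_X,\qquad |\nabla d(x,\cdot)|_g\le1\ \text{ a.e.},
\]
where $g$ is a bounded measurable Riemannian metric on $X$ and $d$ is a Lipschitz length distance. All of them are produced by triangulations of bounded slope. Thus the $H^1$ model and the $BV$ model, computed on the same meshes, see in general two different geometries. Every continuous anisotropic total variation above the true one occurs, and we find the least area needed to produce it (Corollary \ref{cor:finsler}). Theorem \ref{thm:matching} gives the limit of the matching problem.

The main difficulty is to realize a given lantern. We first approximate its measure and its conformal structure. We then lower the metric along thin channels until the distances are correct, without making any distance too short. This destroys the Lipschitz bound on the map to $X$, which we restore by changing the map. Finally we fold the resulting metric into a graph over $X$.

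The classification concerns the geometric error. It applies to $P_1$ finite elements when the triangles are subdivided enough to resolve the signal, and every limit is realized by such fully discrete energies. We do not classify the additional effects of unresolved signals.

\paragraph{Structure of the paper.}
Section \ref{sec:tri} fixes the setting and Section \ref{sec:lan} defines lanterns. Section \ref{sec:comp} proves compactness and $\Gamma$-convergence. Section \ref{sec:smooth} approximates lanterns by smooth metrics, and Section \ref{sec:fold} approximates smooth metrics by triangulations. Section \ref{sec:main} contains the main theorems. The Lipschitz bound is restored in the Appendix.

\section{Surfaces and triangulations}\label{sec:tri}

\begin{hyp}
$X$ is a closed connected $C^\infty$ surface in $\R^3$.
\end{hyp}

We write $g_X$, $d_X$ and $\vol_X$ for its metric, geodesic distance and area. We write $\mathbf n$ for its unit normal and $\pi_X$ for the nearest point projection.

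\begin{defn}[\textbf{Admissible triangulations}]
A triangulated closed surface $\tri\subset\R^3$ is $h$-admissible if it lies within distance $h$ of $X$, its triangles have diameter at most $h$, and $\pi_X:\tri\to X$ is a bi-Lipschitz homeomorphism. An admissible sequence is a sequence of $h$-admissible triangulations $\tri_h$ with $h\to0$. It has \emph{bounded slope} if the angles between the normal lines of $\tri_h$ and of $X$ at corresponding points stay away from $\pi/2$. It is \emph{regular} if the interior angles of its triangles stay away from $0$.
\end{defn}

We use $\pi_X$ to identify signals on $\tri_h$ with signals on $X$, and to carry the polyhedral metric of $\tri_h$ to a metric $g_h$ on $X$. Unless otherwise stated, a \emph{metric} on $X$ is either smooth or of this polyhedral kind. Since $g_h\ge(1-Ch)g_X$, admissible sequences of bounded area satisfy the following condition.

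\begin{hyp}\label{hyp:seq}
The metrics $g_k$ satisfy $g_k\ge(1-o(1))g_X$ and $\sup_k\vol_{g_k}(X)<\infty$.
\end{hyp}

\begin{defn}[\textbf{Energies and attainable limits}]
For a metric $g$, let $\TV_g(f)$ be the total variation of $f$ on $(X,g)$ and let $\Dir_g(f)=\int_X|\nabla f|_g^2\,d\vol_g$. Both are defined on $L^1(X)$, with the value $+\infty$ outside $BV(X)$ and $H^1(X)$ respectively. We set
\[
\EE(g)=(\vol_g,\TV_g,\Dir_g).
\]
Triples $(\mu_k,F_k,H_k)$ converge to $(\mu,F,H)$ if $\mu_k\rightharpoonup\mu$ weakly-$*$ and if $F_k$ and $H_k$ $\Gamma$-converge in $L^1(X)$ to $F$ and $H$. A triple is \emph{attainable} if it is the limit of $\EE(g_h)$ for an admissible sequence.
\end{defn}

Convergence in $L^1(X)$ is the $S$-topology of \cite{NCT}. If $g\ge g_X/4$, then $\TV_g\ge\TV_{g_X}/2$ and $\Dir_g\ge\TV_g^2/\vol_g(X)$. So under an area bound the functionals are equicoercive after adding the $L^1$ norm. Convergence of triples is then metrizable \cite[Chapter 10]{DM}, and we may use diagonal arguments.

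\section{Lanterns}\label{sec:lan}

Let $(M,\gamma)$ be a smooth Riemannian surface diffeomorphic to $X$, with distance $d_M$ and area $dA$. For a map $\Phi:M\to X$, we write $|D\Phi|$ for the operator norm of the differential and $J_\Phi$ for the Jacobian. A continuous surjection $M\to X$ is \emph{monotone} if its fibers are connected. By a theorem of Youngs, this holds if and only if it is a uniform limit of homeomorphisms. We will use the Sobolev version of that theorem.

\begin{thm}[Iwaniec--Onninen \cite{IO}]\label{thm:IO}
Let $1<p<\infty$. Every monotone map in $W^{1,p}(M,X)$ is a limit of diffeomorphisms, uniformly and strongly in $W^{1,p}$.
\end{thm}

A property holds for \emph{almost every curve} if there is a Borel function $w\ge0$ in $L^2(M)$ such that it holds for all rectifiable curves $c$ with $\int_cw\,ds<\infty$. We refer to \cite{HKST} for this notion and for Fuglede's lemma.

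\begin{defn}[\textbf{Intrinsic pseudodistance}]
An intrinsic pseudodistance on $M$ is a symmetric lower semicontinuous function $d:M\times M\to[0,\infty]$ that vanishes on the diagonal, satisfies the triangle inequality, and has the following property. For all $x,y\in M$ and $\delta>0$, there are points $x=z_0,\dots,z_n=y$ with
\begin{equation}\label{eq:chain}
d_M(z_{i-1},z_i)\le\delta,\qquad \sum_{i=1}^nd(z_{i-1},z_i)=d(x,y).
\end{equation}
\end{defn}

\begin{defn}[\textbf{Lantern}]
A lantern over $X$ is a quadruple $\Ll=(M,\Phi,m,d)$. Here $M$ is as above, $\Phi:M\to X$ is monotone, $m=\rho^2dA+m^s$ is a finite positive measure on $M$ with singular part $m^s$, and $d$ is an intrinsic pseudodistance on $M$. We require that
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item $d_X(\Phi(x),\Phi(y))\le d(x,y)$ for all $x,y\in M$;
\item $d(c(0),c(1))\le\int_c\rho\,ds$ for almost every curve $c:[0,1]\to M$.
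\end{enumerate}
\end{defn}

Only the conformal class of $\gamma$ matters. The two conditions imply that $\Phi\in W^{1,2}$ and $|D\Phi|\le\rho$ a.e.

A \emph{loop} is a map $c:[0,1]\to M$ such that $c(0)=c(1)$ and $d(c(s),c(t))\le\ell|s-t|$ for some finite $\ell$. The least such $\ell$ is denoted by $\ell(c)$. A loop need not be continuous in $M$, but $\Phi\circ c$ is a closed Lipschitz curve in $X$. Given closed Lipschitz curves $b_i$ in $X$, we say that $f\in L^1(X)$ \emph{has boundary} $\sum a_ib_i$ if
$\int_Xf\,d\omega=\sum a_i\int_{b_i}\omega$ for every smooth $1$-form $\omega$.

\begin{defn}[\textbf{Energies of a lantern}]
We set $\EE(\Ll)=(\Phi_\#m,\TV_\Ll,\Dir_\Ll)$, where
\[
\Dir_\Ll(f)=\inf\Big\{\int_M|\nabla v|^2dA:\ v\in H^1(M),\ v=f\circ\Phi\text{ a.e. on }\{J_\Phi\ne0\}\Big\}
\]
and $\TV_\Ll$ is the lower semicontinuous envelope in $L^1(X)$ of
\begin{equation}\label{eq:loops}
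f\mapsto\inf\Big\{\sum_{i=1}^na_i\ell(c_i):\ a_i>0,\ c_i\text{ loops},\ f\text{ has boundary }\sum_{i=1}^na_i\,\Phi\circ c_i\Big\}.
\end{equation}
When $M=X$ and $\Phi$ is the identity, we denote this envelope by $\TV_d$.
\end{defn}

\begin{rem}[\textbf{Anisotropy}]\label{rem:finsler}
Let $\varphi$ be a continuous field of norms on $TX$, with length distance $d_\varphi$. If $g$ is smooth and $|\cdot|\le\varphi\le|\cdot|_g$, then $((X,g),\mathrm{id},\vol_g,d_\varphi)$ is a lantern. Moreover
\[
\TV_{d_\varphi}(f)=\int_X\varphi\Big(x,\frac{Df^\perp}{|Df|}\Big)\,d|Df|,
\]
where $\perp$ is the rotation by a right angle. Indeed, the right side is lower semicontinuous and is at most \eqref{eq:loops}. The opposite inequality follows for smooth $f$ from the coarea formula, and for general $f$ from strict approximation and Reshetnyak's continuity theorem \cite{AFP}.
\end{rem}

\begin{rem}[\textbf{Concentration}]
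Cut $X$ along a smooth simple closed curve $S$ and insert the cylinder $S\times[0,1]$. The new surface, with its area, its distance and the map collapsing the cylinder, is a lantern. Here $\Phi_\#m=\vol_X+\Hh^1|_S$, and $\Dir_\Ll$ is finite on piecewise smooth signals that jump across $S$.
\end{rem}

\section{Compactness and $\Gamma$-convergence}\label{sec:comp}

\begin{defn}[\textbf{Convergence to a lantern}]
Metrics $g_k$ on $X$ converge to $\Ll$ if there are smooth metrics $\gamma_k$ on $M$ tending uniformly to $\gamma$, and conformal homeomorphisms $\Phi_k:(M,\gamma_k)\to(X,g_k)$, with the following properties: $\Phi_k\to\Phi$ uniformly, $\Phi_k^*\vol_{g_k}\rightharpoonup m$, and $d_k=d_{g_k}(\Phi_k\cdot,\Phi_k\cdot)$ $\Gamma$-converges to $d$ on $M\times M$.
\end{defn}

We write $\Phi_k^*g_k=\rho_k^2\gamma_k$. The function $\rho_k$ is smooth and positive away from finitely many cone points. Under Hypothesis \ref{hyp:seq}, it is bounded in $L^2(M)$ and $|D\Phi_k|\le(1+o(1))\rho_k$.

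We recall the Courant--Lebesgue estimate, which follows from the Cauchy--Schwarz inequality in polar coordinates. For every $x\in M$, every small $r$ and every $k$, there is $s\in(r,\sqrt r)$ such that
\begin{equation}\label{eq:CL}
\int_{\partial B(x,s)}\rho_k\le C|\log r|^{-1/2}.
\end{equation}

\begin{lem}\label{lem:points}
Suppose that $\rho_k$ is bounded in $L^2$ and that $d_k$ $\Gamma$-converges to a function $d$. Given distinct points $x^1,\dots,x^n\in M$, there are $x^i_k\to x^i$ such that $d_k(x^i_k,x^j_k)\to d(x^i,x^j)$ for all $i,j$.
\end{lem}

\begin{proof}
Take a recovery sequence for each pair $(x^i,x^j)$. Choose $r_k\to0$ larger than the distance from each of the $k$th recovery points to its limit. Let $x^i_k$ be any point on the circle about $x^i$ given by \eqref{eq:CL} with $r=r_k$. A path between the recovery points of $(x^i,x^j)$ crosses both circles, and the lengths of these circles tend to zero. Hence $\limsup d_k(x_k^i,x_k^j)\le d(x^i,x^j)$. The lower bound is part of $\Gamma$-convergence.
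\end{proof}

\begin{prop}[\textbf{Compactness}]\label{prop:comp}
Every sequence satisfying Hypothesis \ref{hyp:seq} has a subsequence converging to a lantern.
\end{prop}

\begin{proof}
Uniformize $(X,g_k)$ by a metric of constant curvature and unit area. If $X$ is a sphere, we take $\gamma_k=\gamma$ round, and we normalize $\Phi_k$ to send three fixed points to three fixed points. Otherwise, noncontractible curves have $g_k$-length bounded below. As the areas are bounded, so are the moduli of the essential annuli. By the collar lemma, or directly for a torus, the constant curvature metrics have no short closed geodesics. By Mumford's compactness theorem \cite{Mum} (Mahler's for a torus), a subsequence of them converges smoothly after reparametrization. This defines $\gamma_k$, $\gamma$ and $\Phi_k$.

The image of a circle as in \eqref{eq:CL} is a short Jordan curve in $X$, so it bounds a small disc. This disc is $\Phi_k(B(x,s))$. If it were not, $X$ would be a sphere and the disc would contain two of the three fixed points. So the maps $\Phi_k$ are equicontinuous. Along a subsequence, $\Phi_k\to\Phi$ uniformly, $\rho_k^2dA\rightharpoonup m$, $\rho_k\rightharpoonup\rho_\infty$ in $L^2$, and $d_k$ $\Gamma$-converges to some $d$.

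The map $\Phi$ is monotone. The function $d$ is symmetric and lower semicontinuous, vanishes on the diagonal, and satisfies (L1). The triangle inequality follows from Lemma \ref{lem:points}.

By weak lower semicontinuity $\rho_\infty^2dA\le m$, so $\rho_\infty\le\rho$ a.e. By the lemmas of Mazur and Fuglede, $\liminf\int_c\rho_k\le\int_c\rho_\infty$ for almost every curve. This gives (L2).

To prove \eqref{eq:chain}, cover $M$ by $N$ open balls of diameter at most $\delta$. Take a recovery sequence $(x_k,y_k)$ for $(x,y)$ and $d_k$-shortest paths from $x_k$ to $y_k$. Starting at $x_k$, choose a ball containing the current point and move to the last point of the path in its closure. No ball is used twice, so we reach $y_k$ in at most $N$ steps. A subsequence of these chains converges to a chain with $\sum d(z_{i-1},z_i)\le d(x,y)$. Equality follows from the triangle inequality.
\end{proof}

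\begin{prop}[\textbf{$\Gamma$-convergence}]\label{prop:gamma}
If $g_k$ satisfies Hypothesis \ref{hyp:seq} and converges to $\Ll$, then $\EE(g_k)\to\EE(\Ll)$.
\end{prop}

\begin{proof}
The convergence of the measures is immediate.

\textbf{Dirichlet energy.} Orient $M$ so that $J_{\Phi_k}\ge0$ for large $k$. By M\"uller's theorem \cite{Mu}, if planar maps with nonnegative Jacobian converge weakly in $W^{1,2}$, their Jacobians converge weakly in $L^1_{\rm loc}$. Applying this in charts gives $J_{\Phi_k}\rightharpoonup J_\Phi$ in $L^1(M)$. In particular the Jacobians are equi-integrable, and
\begin{equation}\label{eq:push}
\Phi_\#(J_\Phi\,dA)=\vol_X.
\end{equation}
If $v_k\to v$ in measure on $M$ and $\zeta\in C(X)$, a change of variables therefore gives
\begin{equation}\label{eq:meas}
\int_X\min(1,|v_k\circ\Phi_k^{-1}-\zeta|)\,d\vol_X\longrightarrow\int_M\min(1,|v-\zeta\circ\Phi|)\,J_\Phi\,dA.
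\end{equation}

Let $f_k\to f$ in $L^1(X)$ with $\Dir_{g_k}(f_k)$ bounded, and put $v_k=f_k\circ\Phi_k$. By conformal invariance, $\int|\nabla v_k|^2dA=(1+o(1))\Dir_{g_k}(f_k)$. The means of the $v_k$ are bounded. Otherwise $|v_k|\to\infty$ in measure along a subsequence, and equi-integrability would give $\|f_k\|_{L^1}=\int|v_k|J_{\Phi_k}\to\infty$. So a subsequence converges to some $v$, weakly in $H^1$ and in measure. Letting $\zeta\to f$ in \eqref{eq:meas} and using \eqref{eq:push}, we get $v=f\circ\Phi$ a.e. on $\{J_\Phi\ne0\}$. This proves the lower bound.

Conversely, let $v$ be a competitor for $\Dir_\Ll(f)$, and put $f_k=v\circ\Phi_k^{-1}$. Then $\Dir_{g_k}(f_k)\to\int|\nabla v|^2dA$. By \eqref{eq:push} and \eqref{eq:meas}, $f_k\to f$ in measure. Since $\TV_{g_X}(f_k)$ is bounded, the convergence holds in $L^1$.

\textbf{Total variation, lower bound.} Let $f_k\to f$ in $L^1$ and $\TV_{g_k}(f_k)\to a<\infty$. By strict approximation we may assume that $f_k\circ\Phi_k$ is smooth. Fix small $\eta,\delta>0$. By the coarea formula and Sard's theorem, there is $s_k$ such that all levels in $s_k+\eta\mathbb Z$ are regular and have total $g_k$-length at most $\TV_{g_k}(f_k)/\eta$. The step function $s_k+\eta\lfloor(f_k-s_k)/\eta\rfloor$ has boundary $\eta\sum_i\Phi_k\circ c_{k,i}$, where the $c_{k,i}$ are the Jordan curves in $M$ forming these levels.

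A Jordan curve of $g_k$-length $\lambda<\delta$ bounds a disc in $X$ with $\vol_X$-measure at most $C\lambda^2\le C\delta\lambda$. We remove all such curves from the boundary by adding $\pm\eta$ times the indicators of their discs. The resulting function $f_k'$ satisfies $\|f_k'-f_k\|_{L^1}\le C(\eta+\delta)$.

At most $C/(\eta\delta)$ curves remain. We parametrize them on $[0,1]$ with constant speed for $d_k$. Along a subsequence, their number is constant, their lengths converge to numbers $\ell_i$, and $c_{k,i}(t)$ converges to a point $c_i(t)$ for each rational $t$. For irrational $t$, let $c_i(t)$ be a cluster point of $c_i(t')$ as $t'\to t$ through rationals. By $\Gamma$-convergence and lower semicontinuity, $c_i$ is a loop with $\ell(c_i)\le\ell_i$.

The curves $\Phi_k\circ c_{k,i}$ are equi-Lipschitz and converge uniformly to $\Phi\circ c_i$. The functions $f'_k$ are bounded in $BV(X)$, so a subsequence converges to some $f'$, which has boundary $\eta\sum\Phi\circ c_i$. Thus $\TV_\Ll(f')\le\eta\sum\ell_i\le a$ and $\|f'-f\|_{L^1}\le C(\eta+\delta)$. Letting $\eta,\delta\to0$ gives $\TV_\Ll(f)\le a$.

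\textbf{Total variation, upper bound.} The $\Gamma$-upper limit is lower semicontinuous. So it suffices to bound it by $\sum a_i\ell(c_i)$ when $f$ has boundary $\sum a_i\Phi\circ c_i$.

Apply Lemma \ref{lem:points} to the points $c_i(j/n)$, $0\le j\le n$, and join consecutive approximating points by $d_k$-shortest paths. Let $n\to\infty$ slowly with $k$. The images under $\Phi_k$ are closed curves $b_{k,i}$, of $g_k$-length at most $\ell(c_i)+o(1)$, which converge uniformly to $\Phi\circ c_i$. The signed multiplicity $w_{k,i}$ of the geodesic homotopy between these two curves has boundary $b_{k,i}-\Phi\circ c_i$, and it tends to $0$ in $L^1(X)$. Hence $f_k=f+\sum a_iw_{k,i}$ tends to $f$ and has boundary $\sum a_ib_{k,i}$. The total variation is the mass of the boundary, so $\TV_{g_k}(f_k)\le\sum a_i\ell(c_i)+o(1)$.
\end{proof}

The next criterion has hypotheses of the ``volume above, distance below'' type studied in \cite{APS}.

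\begin{lem}[\textbf{Rigidity}]\label{lem:rigid}
Let $g\ge g_X$ be smooth and let $g_k$ satisfy Hypothesis \ref{hyp:seq}. If $d_{g_k}\ge d_g-o(1)$ uniformly and $\limsup\vol_{g_k}(X)\le\vol_g(X)$, then $\EE(g_k)\to\EE(g)$.
\end{lem}

\begin{proof}
Let a subsequence converge to $\Ll$. Then $d\ge d_g(\Phi\cdot,\Phi\cdot)$. We compute $|D\Phi|$ and $J_\Phi$ with the metric $g$ on the target. By (L2) we have $|D\Phi|\le\rho$, and so
\[
\vol_g(X)=\int_MJ_\Phi\,dA\le\int_M|D\Phi|^2dA\le m(M)\le\vol_g(X).
\]
Hence $m^s=0$ and $J_\Phi=|D\Phi|^2=\rho^2$ a.e. By Weyl's lemma $\Phi$ is holomorphic. It has degree one, so it is a conformal diffeomorphism onto $(X,g)$, and $m=\Phi^*\vol_g$. Condition (L2) and lower semicontinuity give $d\le d_g(\Phi\cdot,\Phi\cdot)$. The constant sequence $g$ therefore also converges to $\Ll$, and Proposition \ref{prop:gamma} gives the result.
\end{proof}

\section{From lanterns to smooth metrics}\label{sec:smooth}

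\subsection{Channels}

We first show how to correct the distance between two points by lowering a metric on a set of small area. A path may enter and leave this set many times. The construction below prevents the errors from adding up.

\begin{lem}\label{lem:greedy}
Let $g$ be a smooth metric on $M$ and let $g_*$ be a smooth quadratic form with $0\le g_*<g$. Let $\beta:[0,\ell]\to M$ be piecewise smooth with $|\beta'|_{g_*}<1$, let $N$ be an open neighborhood of its image, and put
\[
\tau(z)=\min_t\big(t+d_g(\beta(t),z)\big).
\]
For every $\eps>0$ there is a smooth $b:M\to(0,1]$, equal to $1$ outside $N$, such that $\tilde g=g_*+b(g-g_*)$ satisfies $|d_{\tilde g}(\beta(0),\cdot)-\tau|\le2\eps$.
\end{lem}

\begin{proof}
Choose $0=t_0<\dots<t_n=\ell$ so that each arc $\beta([t_{i-1},t_i])$ has an open neighborhood $U_i\subset N$ of $d_g$-diameter at most $\eps$. Put $z_i=\beta(t_i)$. We start with $b=1$ and decrease $b$ in $n$ steps. We write $u$ for the current distance from $z_0$. After step $i$ we will have $u(z_j)\le t_j$ for all $j\le i$.

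If $u(z_i)\le t_i$ already holds at step $i$, we do nothing. Otherwise we call $i$ \emph{active}, and we multiply $b$ by $1-s\chi_i$. Here $\chi_i\in C_c^\infty(U_i,[0,1])$ equals $1$ on the $i$th arc. As $s\to1$, the length of this arc tends to its $g_*$-length, which is less than $t_i-t_{i-1}$. By continuity we can choose $s\in(0,1)$ with $u(z_i)=t_i$. Then
\begin{equation}\label{eq:inv}
u\ge t_i-\eps\quad\text{on }\overline{U_i}.
\end{equation}
This inequality survives each later active step $j$. Indeed, a path from $z_0$ that avoids $U_j$ keeps its length, and a path that meets $U_j$ has new length at least $t_j-\eps\ge t_i-\eps$.

At the end, $u(z)\le\min_i(t_i+d_g(z_i,z))\le\tau(z)+\eps$. For the lower bound, take a shortest path from $z_0$ to $z$. If it meets no active $\overline{U_i}$, its length is at least $d_g(z_0,z)\ge\tau(z)$. Otherwise, consider its last point in such a set $\overline{U_i}$. After this point the metric is $g$. So \eqref{eq:inv} gives $u(z)\ge t_i+d_g(z_i,z)-2\eps\ge\tau(z)-2\eps$.
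\end{proof}

\begin{lem}[\textbf{Adding a channel}]\label{lem:channel}
Let $d$ be an intrinsic pseudodistance on $M$, and let $g_k$ be smooth metrics on $M$ with $\Gli d_{g_k}\ge d$. Let $g_*=0$; if $d\ge d_M$ and $g_k>\gamma$, we may instead take $g_*=\gamma$. Suppose that $\ell=d(x,y)<\infty$. Then there are smooth $b_k:M\to(0,1]$ such that $\tilde g_k=g_*+b_k(g_k-g_*)$ satisfies
\[
\vol_{g_k}(\{b_k<1\})\to0,\qquad \Gli d_{\tilde g_k}\ge d,\qquad d_{\tilde g_k}(x,y)\to\ell.
\]
Along a subsequence, the sets $\{b_k<1\}$ accumulate only on a compact set $Z$ on which $d(x,\cdot)\le\ell$ and $d(z,z')=|d(x,z)-d(x,z')|$.
\end{lem}

\begin{proof}
Take a chain \eqref{eq:chain} with $\delta=1/k$. Join consecutive points by shortest $\gamma$-geodesics, spending the time $d(z_{i-1},z_i)+1/(kn)$ on the $i$th one. This gives a path $\beta_k:[0,\ell+1/k]\to M$ with $|\beta_k'|_{g_*}<1$.

Suppose that $(t_k,\beta_k(t_k))\to(t,z)$ and $(t'_k,\beta_k(t'_k))\to(t',z')$ along a subsequence, with $t\le t'$. We claim that
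\begin{equation}\label{eq:geo}
d(z,z')=t'-t.
\end{equation}
If infinitely often no vertex of the chain is visited between $t_k$ and $t_k'$, then $z=z'$. Otherwise, apply lower semicontinuity to the first and last such vertices. In both cases $d(z,z')\le t'-t$. In the same way $d(x,z)\le t$ and $d(z',y)\le\ell-t'$. The triangle inequality forces equality in all three.

By \eqref{eq:geo} and compactness, $d_{g_k}(\beta_k(t),\beta_k(t'))\ge|t-t'|-o(1)$ uniformly. So the function $\tau_k$ of Lemma \ref{lem:greedy} satisfies $\tau_k(\beta_k(t))=t+o(1)$. Choose a neighborhood $N_k$ of the path, of $g_k$-area at most $1/k$, such that each point of $\overline{N_k}$ is within $1/k$ of the path for the distance $d_M+d_{g_k}$. Lemma \ref{lem:greedy} with $\eps=1/k$ gives $b_k$ with
\[
d_{\tilde g_k}(x,\beta_k(t))=t+o(1)\quad\text{uniformly in }t.
\]
Hence $d_{\tilde g_k}(x,y)\to\ell$ and $d_{\tilde g_k}(\beta_k(t),\beta_k(t'))\ge|t-t'|-o(1)$.

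Now let $(p_k,q_k)\to(p,q)$, and take $\tilde g_k$-shortest paths from $p_k$ to $q_k$. A path that misses $\overline{N_k}$ has length at least $d_{g_k}(p_k,q_k)$. Otherwise, cut the path at its first and last points in $\overline{N_k}$. Along a subsequence these converge to points $z,z'$ as in \eqref{eq:geo}. The lower limit of the lengths is then at least $d(p,z)+d(z,z')+d(z',q)\ge d(p,q)$.

Finally, pass to a subsequence along which the graphs of the $\beta_k$ converge in the Hausdorff sense. Let $Z$ be the projection of the limit to $M$. Its stated properties follow from \eqref{eq:geo}.
\end{proof}

\subsection{The approximation result}

For a continuous $\sigma>0$ on $M$, we write $d_\sigma$ for the distance of $\sigma^2\gamma$. After a channel is added, a map to $X$ that was $1$-Lipschitz may fail to be so inside the channel. The following lemma repairs this. It is proved in the Appendix.

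\begin{lem}[\textbf{Restoring the Lipschitz bound}]\label{lem:restore}
Let $B\subset X$ be a compact subset of the image of a Lipschitz curve. Let $\sigma_k>0$ be smooth and let $\Phi_k:M\to X$ be diffeomorphisms such that
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $d_X(\Phi_k\cdot,\Phi_k\cdot)\le d_{\sigma_k}+o(1)$ uniformly;
\item every neighborhood of $B$ contains $\Phi_k(\{|D\Phi_k|>\sigma_k\})$ for large $k$.
\end{enumerate}
For every $\delta>0$ there are $\kappa\in[1,1+\delta]$, smooth functions $\sigma_k'$ and diffeomorphisms $\Phi_k'$ such that $|D\Phi'_k|\le\sigma'_k$ and $\sup d_X(\Phi_k',\Phi_k)\le\delta$ for large $k$, and
\begin{equation}\label{eq:cost}
\sigma_k'\ge\kappa\sigma_k,\qquad\|\sigma_k'-\kappa\sigma_k\|_{L^2}\to0,\qquad d_{\sigma'_k}\le\kappa\,d_{\sigma_k}+o(1)\ \text{ uniformly}.
\end{equation}
\end{lem}

\begin{prop}\label{prop:smooth}
Every lantern is the limit of a sequence of smooth metrics $g_k>g_X$.
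\end{prop}

\begin{proof}
Consider sequences $(\sigma_k,\Phi_k)$ of smooth positive functions and diffeomorphisms. We call such a sequence \emph{approximating} if
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $|D\Phi_k|\le\sigma_k$;
\item $\Phi_k\to\Phi$ uniformly and $\sigma_k^2dA\rightharpoonup m$;
\item $\Gli d_{\sigma_k}\ge d$.
\end{enumerate}
We call it \emph{sharp at} $(x,y)$ if $\limsup d_{\sigma_k}(x,y)\le d(x,y)$. Write $d$ as an increasing limit of continuous functions $d^n$. Then (A3) says that $\sup(d^n-d_{\sigma_k})_+\to0$ for every $n$. So diagonal arguments apply to all these properties.

\textbf{Step 1: an approximating sequence exists.} Let $w$ be the function describing the exceptional curves in (L2), and let $\eta>0$. By the Vitali--Carath\'eodory theorem there is a lower semicontinuous $\sigma\ge\rho+\eta(1+w)$ with $\|\sigma-\rho\|_{L^2}\le C\eta$. Then $d(c(0),c(1))\le\int_c\sigma$ for \emph{every} rectifiable curve $c$.

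Take smooth functions $s_k\ge\eta/2$ increasing to $\sigma$. They satisfy (A3). Indeed, curves $c_k$ with $\int_{c_k}s_k$ bounded have bounded length, so they subconverge to a curve $c$. For each $j$ we have $\int_cs_j\le\liminf\int_{c_k}s_k$, and we let $j\to\infty$.

By Theorem \ref{thm:IO} there are diffeomorphisms $\Phi_k\to\Phi$, uniformly and in $W^{1,2}$. As $|D\Phi|\le\sigma$, there are smooth $e_k\ge(|D\Phi_k|-s_k)_+$ tending to $0$ in $L^2$. Take smooth $r_k\ge0$ with $r_k\,dA\rightharpoonup m^s$, and set $\sigma_k^2=(s_k+e_k)^2+r_k$. Then (A1)--(A3) hold with $\sigma^2dA+m^s$ in place of $m$. We let $\eta\to0$ and take a diagonal sequence.

\textbf{Step 2: one more sharp pair.} Suppose that an approximating sequence is sharp at finitely many pairs, and let $d(x,y)<\infty$. Apply Lemma \ref{lem:channel} to $\sigma_k^2\gamma$ with $g_*=0$, and replace $\sigma_k$ by $\sqrt{b_k}\,\sigma_k$. The new sequence satisfies (A2) and (A3) and is sharp at $(x,y)$. It remains sharp at the earlier pairs, since the metrics have decreased.

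By (L1), the set $B=\Phi(Z)$ is a $1$-Lipschitz image of a subset of $[0,d(x,y)]$, so it lies on a Lipschitz curve. Condition (H2) holds because (A1) fails only on $\{b_k<1\}$. Condition (H1) follows from (A2), (A3), (L1) and compactness. Lemma \ref{lem:restore} then restores (A1) and preserves (A3). It changes (A2) and the sharpness inequalities by errors that vanish with $\delta$. Letting $\delta\to0$ diagonally, we obtain an approximating sequence that is sharp at all these pairs.

\textbf{Step 3: conclusion.} Choose countably many pairs such that the points $(x_j,y_j,d(x_j,y_j))$ are dense in the graph of $d$ over $\{d<\infty\}$. A diagonal sequence is approximating and sharp at all of them. The $\Gamma$-upper limit of $d_{\sigma_k}$ is lower semicontinuous, so it is at most $d$ everywhere. The metrics $g_k=(1+1/k)(\Phi_k)_*(\sigma_k^2\gamma)$ therefore converge to $\Ll$. They exceed $g_X$ by (A1).
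\end{proof}

\section{From smooth metrics to triangulations}\label{sec:fold}

We now approximate a smooth metric by graphs over $X$. The local model is the Miura fold of origami, which stays a graph however much it is compressed. We write $\Lambda_n(s)=\operatorname{dist}(s,n^{-1}\mathbb Z)$. For every Lipschitz function $y$ of one variable, $|(\Lambda_n\circ y)'|=|y'|$ a.e.

\begin{prop}[\textbf{Folding}]\label{prop:fold}
Let $g$ be smooth with $g_X<g\le Kg_X$. Then $\EE(g)$ is attained by a regular admissible sequence of bounded slope. The regularity constant is absolute, and the bound on the slope depends only on $K$.
\end{prop}

\begin{proof}
Let $u$ be a Lipschitz function on $X$. For a Lipschitz curve $c$, put $S_u(c)=(|c'|^2+|(u\circ c)'|^2)^{1/2}$. Let $d^u$ be the distance defined by the length $\int S_u(c)\,dt$. For each small $\eps$ we construct a smooth $u$ with $|\nabla u|\le C(K)$ and
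\begin{equation}\label{eq:goal}
|u|\le C\eps,\qquad\int_X\sqrt{1+|\nabla u|^2}\,d\vol_X\le\vol_g(X)+C\eps,\qquad d^u\ge d_g-C\eps.
\end{equation}

This is enough. The surface $\{x+u(x)\mathbf n(x)\}$ has metric $(1+O(\eps))(g_X+du^2)$. Like every smooth closed surface, it has arbitrarily fine inscribed triangulations whose angles are bounded below by an absolute constant \cite{BO}. Their normals and metrics converge uniformly to those of the surface \cite{MT,HPW}. Fine enough ones are therefore graphs over $X$ of bounded slope, and Lemma \ref{lem:rigid} applies as $\eps\to0$.

\textbf{Step 1: folded patches.} Cover $X$, up to area $\eps$, by finitely many disjoint open coordinate patches. We choose them so that, on each patch, $g_X$ and $g$ are within a factor $1+\eps$ of $dx^2+dy^2$ and $\lambda_1^2dx^2+\lambda_2^2dy^2$, with constants $1<\lambda_2\le\lambda_1\le\sqrt K$. Put
\[
a=\sqrt{\lambda_1^2-1},\qquad b=\frac{\lambda_1\sqrt{\lambda_2^2-1}}{a},\qquad q=\frac{a^2b}{\lambda_1^2}.
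\]
These numbers are at most $\sqrt K$, and
\begin{equation}\label{eq:miura}
dx^2+dy^2+a^2(dx\pm b\,dy)^2=\lambda_1^2(dx\pm q\,dy)^2+\lambda_2^2dy^2.
\end{equation}
Take a smooth cutoff $\chi$ with compact support in the union of the patches. We require that $\chi=1$ on an open set $G$ with $\vol_X(X\setminus G)\le2\eps$. In each patch put
\[
u_0=\chi\,a\,\Lambda_n\big(x+b\Lambda_n(y)\big),\qquad\Psi(x,y)=\big(x+\chi\,q\,\Lambda_n(y),\,y\big).
\]
Extend $u_0$ by zero and $\Psi$ by the identity. For large $n$, both are $N$-Lipschitz with $N=N(K)$, we have $|u_0|\le\eps$, and $\Psi$ moves points by at most $\eps$.

By \eqref{eq:miura}, the area element of the graph of $u_0$ on $G$ is at most $(1+C\eps)\vol_g$. Also by \eqref{eq:miura}, every Lipschitz curve $c$ satisfies
\begin{equation}\label{eq:short}
|(\Psi\circ c)'|_g\le(1+C\eps)S_{u_0}(c)\quad\text{a.e. on }c^{-1}(G).
\end{equation}

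\textbf{Step 2: removing the shortcuts between patches.} Take a smooth $\zeta:X\to[0,1]$ that equals $1$ on $X\setminus G$ and whose support has area at most $3\eps$. Let $\xi_1,\xi_2,\xi_3$ be the coordinate functions of $\R^3$, and put $N'=\sqrt{3K}N$. For $0\le i\le3$, let $d^{u,i}$ be the distance defined by the speed
\[
\max\big(\{S_u(c)\}\cup\{N'\zeta(c)\,|(\xi_j\circ c)'|:\ j>i\}\big).
\]
Thus $d^{u,3}=d^u$. Outside $G$ we have $|(\Psi\circ c)'|_g\le N'\max_j|(\xi_j\circ c)'|$. Together with \eqref{eq:short}, this gives $d^{u_0,0}\ge d_g-C\eps$.

Suppose that $u_{i-1}$ has been defined and is $L$-Lipschitz. Put
\[
u_i=u_{i-1}+(1+L)N'\zeta\,\Lambda_n(\xi_i),
\]
with a new $n\to\infty$. Along any Lipschitz curve,
\[
|(u_i\circ c)'|\ge(1+L)N'\zeta(c)|(\xi_i\circ c)'|-(L+o(1))|c'|.
\]
Hence $S_{u_i}(c)\ge(1-o(1))N'\zeta(c)|(\xi_i\circ c)'|$.

Consider curves $c_n$ on $[0,1]$ whose speed for $d^{u_i,i}$ is at most $\ell$. A subsequence converges uniformly to a curve $c$. Then $(c_n,u_i\circ c_n)\to(c,u_{i-1}\circ c)$ uniformly, so $S_{u_{i-1}}(c)\le\ell$. By weak-$*$ convergence of the derivatives, $N'\zeta(c)|(\xi_j\circ c)'|\le\ell$ for all $j\ge i$. It follows that $d^{u_i,i}\ge d^{u_{i-1},i-1}-\eps$ for large $n$.

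After three steps, $u_3$ is $C(K)$-Lipschitz and equals $u_0$ outside the support of $\zeta$. So it satisfies \eqref{eq:goal}. Its mollifications converge to it uniformly and in $W^{1,1}$. By lower semicontinuity of length, a fine enough mollification also satisfies \eqref{eq:goal}.
\end{proof}

\section{Classification of the $\Gamma$-limits and the discrete problem}\label{sec:main}

Let $\mathbb P_1(\tri)$ be the space of continuous functions that are affine on each triangle. The \emph{discrete energies} are the restrictions of $\TV_{g_h}$ and $\Dir_{g_h}$ to $\mathbb P_1(\tri_h)$, extended by $+\infty$. Midpoint subdivision enlarges $\mathbb P_1$. It changes neither the surface nor the shapes of the triangles.

\begin{lem}\label{lem:refine}
Let $\tri_h$ attain $(\mu,F,H)$. There are integers $n_h$ such that, after at least $n_h$ midpoint subdivisions of $\tri_h$, the discrete energies $\Gamma$-converge to $F$ and $H$.
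\end{lem}

\begin{proof}
Restriction preserves the lower bounds. Choose $f^j$ such that the points $(f^j,F(f^j))$ are dense in the graph of $F$ over $\{F<\infty\}$, and take recovery sequences $f^j_h$. For fixed $h$, the nested $\mathbb P_1$ spaces have dense union in $W^{1,1}(\tri_h)$, hence in $BV(\tri_h)$ for strict convergence. Choose $n_h$ so that each $f^j_h$ with $j\le1/h$ is approximated within $h$, both in $L^1$ and in energy. The $\Gamma$-upper limit is then at most $F$ at every $f^j$, and so everywhere. The same argument applies to $H$.
\end{proof}

We can now state the main result.

\begin{thm}[\textbf{Classification of the limits}]\label{thm:main}
Let $X\subset\R^3$ be a smooth closed connected surface.
\begin{enumerate}[label=$(\roman*)$]
\item Every admissible sequence of bounded area has a subsequence along which $\EE(g_h)$ converges to $\EE(\Ll)$, for some lantern $\Ll$ over $X$.
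\item For every lantern $\Ll$ over $X$, there is a regular admissible sequence with $\EE(g_h)\to\EE(\Ll)$. It can be chosen so that the discrete energies also $\Gamma$-converge to $\TV_\Ll$ and $\Dir_\Ll$.
\end{enumerate}
\end{thm}

\begin{proof}
Part $(i)$ follows from Propositions \ref{prop:comp} and \ref{prop:gamma}. For $(ii)$, Propositions \ref{prop:smooth} and \ref{prop:gamma} give smooth metrics $g_k>g_X$ with $\EE(g_k)\to\EE(\Ll)$. Each $\EE(g_k)$ is attainable by Proposition \ref{prop:fold}. We take a diagonal sequence and apply Lemma \ref{lem:refine}.
\end{proof}

When the limit area has bounded density, the auxiliary surface $M$ is not needed.

\begin{defn}[\textbf{Bounded pair}]
A bounded pair $(g,d)$ consists of a measurable Riemannian metric $g$ and a length distance $d$ on $X$ such that, for some $K$,
\[
g_X\le g\le Kg_X,\qquad d_X\le d\le Kd_X,\qquad|\nabla d(x,\cdot)|_g\le1\ \text{ a.e., for every }x\in X.
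\]
\end{defn}

\begin{thm}[\textbf{Limits with bounded density}]\label{thm:bounded}
For a triple $(\mu,F,H)$, the following are equivalent:
\begin{enumerate}[label=$(\roman*)$]
\item it is attainable, and $\mu\le C\vol_X$ for some $C$;
\item it equals $(\vol_g,\TV_d,\Dir_g)$ for a bounded pair $(g,d)$;
\item it is attained by a regular admissible sequence of bounded slope.
\end{enumerate}
\end{thm}

\begin{proof}
The implication $(iii)\Rightarrow(i)$ is clear.

$(i)\Rightarrow(ii)$. Let $\Ll$ be a limit lantern of the sequence. For smooth $f$ we have
\[
\int_M|\nabla(f\circ\Phi)|^2dA\le\int_X|\nabla f|^2d\mu\le C\,\Dir_{g_X}(f).
\]
Points of $X$ have zero capacity, so the fibers of $\Phi$ have zero capacity. The fibers are continua, so they are points, and $\Phi$ is a homeomorphism. By \eqref{eq:push} we get $m\le CJ_\Phi\,dA$. Hence $m^s=0$ and
\[
J_\Phi\le|D\Phi|^2\le\rho^2\le CJ_\Phi.
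\]
So $\Phi$ is quasiconformal. It therefore preserves null sets, the space $H^1$, and exceptional families of curves \cite{AIM}.

Put $g=\Phi_*(\rho^2\gamma)$. Then $g\ge g_X$ and $\vol_g=\mu\le C\vol_X$, so $g\le C^2g_X$. Moreover $\Dir_\Ll=\Dir_g$. Carry $d$ to $X$ by $\Phi$, so that $\TV_\Ll=\TV_d$ and $d\ge d_X$. Condition (L2) now bounds $d$ by the $g$-length of almost every curve in $X$. Lower semicontinuity gives $d\le Cd_X$. Differentiating along almost every coordinate line, in a countable dense set of directions, gives $|\nabla d(x,\cdot)|_g\le1$ a.e. By \eqref{eq:chain}, $d$ is a length distance.

$(ii)\Rightarrow(iii)$. Let $(\zeta_i)$ be a partition of unity subordinate to a finite atlas, and let $\eta_k$ be mollifiers. Put $g_k=c_k\sum_i\zeta_i\,(g*\eta_k)$, where the $i$th convolution is taken in the $i$th chart. For suitable $c_k\downarrow1$ and large $k$, we have $g_X<g_k\le2Kg_X$. Also $g_k\to g$ a.e.

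Let $w=d(x,\cdot)$ and $w_k=\sum\zeta_i\,(w*\eta_k)$. Then $w_k\to w$ uniformly, and $Dw_k=\sum\zeta_i\,(Dw*\eta_k)+o(1)$. Since $Dw(v)^2\le g(v,v)$, Jensen's inequality shows that $w_k$ is $(1+o(1))$-Lipschitz for $g_k$. Therefore $\Gli d_{g_k}\ge d$.

Apply Lemma \ref{lem:channel}, with $M=X$ and $g_*=\gamma=g_X$, successively to a countable dense set of pairs. A diagonal sequence, still denoted by $g_k$, satisfies
\begin{equation}\label{eq:gk}
g_X<g_k\le2Kg_X,\qquad g_k\to g\text{ in measure},\qquad d_{g_k}\to d\text{ uniformly}.
\end{equation}
The first two properties imply that $\vol_{g_k}\rightharpoonup\vol_g$ and that $\Dir_{g_k}$ $\Gamma$-converges to $\Dir_g$. In any limit lantern of $g_k$, the map $\Phi$ is a homeomorphism by the argument above, and the pseudodistance is $d(\Phi\cdot,\Phi\cdot)$. By Propositions \ref{prop:comp} and \ref{prop:gamma}, $\TV_{g_k}$ $\Gamma$-converges to $\TV_d$. We conclude with Proposition \ref{prop:fold} and a diagonal argument.
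\end{proof}

\begin{cor}[\textbf{The area needed for an anisotropy}]\label{cor:finsler}
Let $\varphi\ge|\cdot|$ be a continuous field of norms on $TX$, and let $\theta\in L^\infty(X)$. Let $\mathcal E_x$ be the centered ellipse of largest area contained in $\{\varphi(x,\cdot)\le1\}$. There is an admissible sequence whose area measures converge to $\theta\,\vol_X$ and whose total variations $\Gamma$-converge to $\TV_{d_\varphi}$ if and only if
\[
\theta(x)\ge\pi/|\mathcal E_x|\quad\text{for a.e. }x.
\]
\end{cor}

\begin{proof}
If the inequality holds, let $g$ be the metric whose unit ball is the multiple of $\mathcal E_x$ with area $\pi/\theta(x)$. Then $(g,d_\varphi)$ is a bounded pair with $\vol_g=\theta\,\vol_X$.

Conversely, Theorems \ref{thm:main} and \ref{thm:bounded} give a bounded pair with $\vol_g=\theta\,\vol_X$ and $\TV_d=\TV_{d_\varphi}$. Write $\nabla^\perp$ for the rotated $g_X$-gradient. For Lipschitz $f$, Remark \ref{rem:finsler} and the metrics \eqref{eq:gk} give
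\[
\int_X\varphi(x,\nabla^\perp f)\,d\vol_X\le\lim_k\TV_{g_k}(f)=\int_X|\nabla^\perp f|_g\,d\vol_X.
\]
Take $f=\chi\Lambda_n(\psi)$, with smooth $\chi\ge0$ and $\psi$, and let $n\to\infty$. As $\chi$ and $\psi$ are arbitrary, $\varphi\le|\cdot|_g$ a.e. So the unit ellipse of $g$, which has area $\pi/\theta$, lies in the unit ball of $\varphi$.
\end{proof}

The density $\pi/|\mathcal E_x|$ is that of the inscribed Riemannian area of \cite{Iv}.

\begin{rem}[\textbf{Consistency}]
By Lemma \ref{lem:rigid}, an admissible sequence satisfies $\EE(g_h)\to\EE(g_X)$ if and only if the area of $\tri_h$ tends to that of $X$. On the other hand, take any $\theta\in L^\infty(X)$ with $\theta\ge1$. The bounded pair $(\theta g_X,d_X)$ shows that the total variation and the Dirichlet energy can both be consistent while the area tends to $\theta\,\vol_X$.
\end{rem}

We end with the matching problem of \cite{NCT}. For $f\in\mathbb P_1(\tri_h)$, consider the measure
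\[
\boldsymbol\mu_{(\tri_h,f)}=\sum_T|T|\,\delta_{(x_T,P_T,f(x_T))}\quad\text{on }\R^3\times G(3,2)\times\R.
\]
Here $G(3,2)$ is the Grassmannian of planes, and $x_T$ and $P_T$ are the barycenter and the plane of the triangle $T$. Let $\|\cdot\|$ be the norm dual to $C^1_0$. Let the discrete targets $\nu_h$ converge in this norm to a target $\nu$. The discrete matching energy is
\[
E_h(f)=\int_X|f|\,d\vol_{g_h}+\TV_{g_h}(f)+\|\boldsymbol\mu_{(\tri_h,f)}-\nu_h\|^2,\qquad f\in\mathbb P_1(\tri_h).
\]
For a measure $V$ on $X\times G(3,2)$, we write $V_f$ for its image under $(x,P)\mapsto(x,P,f(x))$.

\begin{thm}[\textbf{Limit of the matching problem}]\label{thm:matching}
Let $\tri_h$ be an admissible sequence of bounded slope. There are a subsequence, a bounded pair $(g,d)$, and a measure $V$ on $X\times G(3,2)$ with first marginal $\vol_g$, such that the following holds. After the subdivisions of Lemma \ref{lem:refine}, $E_h$ $\Gamma$-converges in $L^1(X)$ to
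\[
E(f)=\int_X|f|\,d\vol_g+\TV_d(f)+\|V_f-\nu\|^2.
\]
Moreover $\min E_h\to\min E$, and minimizers of $E_h$ subconverge in $L^1(X)$ to minimizers of $E$. Every bounded pair arises in this way from a regular sequence.
\end{thm}

\begin{proof}
Theorems \ref{thm:main} and \ref{thm:bounded} give the pair and the last assertion. Let $V$ be a weak-$*$ limit of the varifolds of the surfaces $\tri_h$. Let $\mu_{(\tri_h,f)}$ be the image of the area measure of $\tri_h$ under $x\mapsto(x,T_x\tri_h,f(x))$. Comparing on each triangle gives
\[
\|\boldsymbol\mu_{(\tri_h,f)}-\mu_{(\tri_h,f)}\|\le Ch\,(1+\TV_{g_h}(f)).
\]

Since $\vol_{g_h}\le C\vol_X$, the maps $f\mapsto\int|f|\,d\vol_{g_h}$ and $f\mapsto\mu_{(\tri_h,f)}$ are Lipschitz on $L^1(X)$, uniformly in $h$. For continuous $f$ they converge to $\int|f|\,d\vol_g$ and $V_f$. The second convergence holds in norm, because the measures converge weakly-$*$ and are supported in a fixed compact set. By density, both maps converge along every sequence $f_h\to f$ in $L^1(X)$.

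The $\Gamma$-convergence of $E_h$ now follows from Lemma \ref{lem:refine}. Finally $E_h\ge c\|\cdot\|_{BV(X)}$, which gives the convergence of minima and minimizers.
\end{proof}

\begin{rem}[\textbf{Scope}]\label{rem:area}
Testing with a cutoff in the signal variable gives $\|\boldsymbol\mu_{(\tri_h,f)}\|\ge c\,(\vol_{g_h}(X)-\int|f|\,d\vol_{g_h})$. So for any admissible sequence, $\min E_h$ is bounded only if the areas are bounded. Theorem \ref{thm:matching} determines the possible penalty terms of $E$ and the mass distribution of $V$. It does not determine which distributions of tangent planes in $V$ are compatible with a given pair $(g,d)$.
\end{rem}

\section*{Appendix: Proof of Lemma \ref{lem:restore}}

A map from a subset of a Riemannian surface to the plane cannot in general be extended with the same Lipschitz constant, but a real function can. We therefore flatten neighborhoods of pieces of $B$ onto arcs, where the problem becomes scalar.

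\medskip\noindent\textbf{Step 1: flattening maps.}
Fix finitely many isothermal charts of $X$, defined on the disc of radius $4$, whose discs of radius $1/2$ cover $X$. We allow rotations of the coordinates. Let $I\subset(-1,1)$ be a finite union of disjoint closed intervals, of small measure $|I|$. Put
\[
\omega(s)=\int_{-2}^s\big(\mathbf 1_I-|I|\mathbf 1_{[1,2]}\big),\qquad\chi(s)=\min\big(1,(2-|s|)_+\big),
\]
\[
\Theta(x_1,x_2)=\big(x_1,\ x_2-\chi(x_1)\omega(x_2)\big).
\]
Extend $\Theta$ by the identity outside the chart. It maps $X$ onto $X$ and moves points by at most $C|I|$. In the chart, $D\Theta=\operatorname{diag}(1,1-\chi\mathbf 1_I)+O(|I|)$. As the chart is isothermal, the Lipschitz constant $L$ of $\Theta$ for $d_X$ satisfies $1\le L\le1+C|I|$.

The only fibers of $\Theta$ that are not points are the vertical segments of the rectangles forming $[-1,1]\times I$. We write $O$ for the interior of $[-1,1]\times I$.

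\medskip\noindent\textbf{Step 2: the effect of one flattening.}
Let $\kappa>L$ and let $O'\Subset O$ be open. We claim that there are $\sigma'_k$ and $\Phi'_k$ that satisfy \eqref{eq:cost} and $\sup d_X(\Phi_k',\Theta\circ\Phi_k)\to0$, and for which (H1) and (H2) hold with $\Theta(B\setminus O')$ in place of $B$.

Take $\zeta\in C_c(O,[0,1])$ equal to $1$ on $O'$, and put
\[
\hat\sigma_k=\max\big(\sigma_k,\ (1-\zeta\circ\Phi_k)|D\Phi_k|\big).
\]
Cut the rectangles of $[-1,1]\times I$ by vertical segments into rectangles $R$ of small width $r$. Each $\Theta(R)$ is a short smooth arc, and we let $s$ be arclength on it. On the closed disc $Q=\Phi_k^{-1}(R)$, define $w=s\circ\Theta\circ\Phi_k$.

We show that, for $r$ small and then $k$ large,
\[
|w(z)-w(z')|\le\kappa\,d_{\hat\sigma_k}(z,z')\qquad\text{for }z,z'\in\partial Q.\tag{$*$}
\]
Put $p=\Phi_k(z)$ and $p'=\Phi_k(z')$, and fix $\kappa'\in(L,\kappa)$. For small $r$, the left side is at most $\kappa'd_X(p,p')$. Choose $r_0>0$ smaller than the distance between the two vertical sides of each $R$, and smaller than the distance from $\operatorname{supp}\zeta$ to $X\setminus O$.

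If $d_X(p,p')\ge r_0$, then $(*)$ follows from (H1) for large $k$. Suppose that $d_X(p,p')<r_0$ and $w(z)\ne w(z')$. The two points cannot both lie on vertical sides, so one of them, say $p$, lies on a horizontal side. Then $p\notin O$, and $\hat\sigma_k\ge|D\Phi_k|$ on the preimage of the ball of radius $r_0$ about $p$. Hence $d_{\hat\sigma_k}(z,z')\ge d_X(p,p')$. This proves $(*)$.

By McShane's extension theorem, there are Lipschitz functions on $Q$ that equal $w$ on $\partial Q$ and have gradient at most $\kappa\hat\sigma_k$ a.e. Among them, let $\tilde w$ minimize the Dirichlet integral. A minimizer exists by the Arzel\`a--Ascoli theorem.

We use Lebesgue's truncation argument. Every component of $\{\tilde w>t\}$ or $\{\tilde w<t\}$ meets $\partial Q$, since otherwise replacing $\tilde w$ by $t$ on it would lower the integral. So $\tilde w$ has the same range as $w$. The sets $\{w>t\}\cap\partial Q$ and $\{w<t\}\cap\partial Q$ are connected, so $\{\tilde w>t\}$ and $\{\tilde w<t\}$ are connected. Taking nested intersections of their closures, we see that $\{\tilde w\ge t\}$ and $\{\tilde w\le t\}$ are continua for every $t$ in the range. They cover $Q$, and a disc is unicoherent. So their intersection $\{\tilde w=t\}$ is connected.

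Define $\Psi_k=s^{-1}\circ\tilde w$ on each $Q$, and $\Psi_k=\Theta\circ\Phi_k$ elsewhere. This is a Lipschitz surjection. It lies within $Cr$ of $\Theta\circ\Phi_k$, and $|D\Psi_k|\le\kappa\hat\sigma_k$ a.e. Each of its fibers is a point, a level set of one $\tilde w$, or the union of two such level sets containing a common side of two discs $Q$. So $\Psi_k$ is monotone. We let $r\to0$ slowly with $k$.

By Theorem \ref{thm:IO} with $p=4$, there is a diffeomorphism $\Phi'_k$ within $1/k$ of $\Psi_k$ such that $|D\Phi'_k|\le\kappa\hat\sigma_k+e_k$. Here $e_k\ge0$ is smooth, and $\|e_k\|_{L^4}$ is as small as we wish. Put $\sigma'_k=\kappa\sigma_k+e_k$.

For fixed $k$, we have $d_{\kappa\sigma_k+e}\to\kappa d_{\sigma_k}$ uniformly as $e\ge0$ tends to $0$ in $L^4$. Indeed, the distance functions from points are bounded in $W^{1,4}$, hence equicontinuous, and their limits have gradient at most $\kappa\sigma_k$. So we can choose $e_k$ small enough for \eqref{eq:cost} to hold.

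Condition (H1) holds for the new sequence because $L<\kappa$. If $|D\Phi_k'|>\sigma'_k$ at a point $z$, then $\hat\sigma_k(z)>\sigma_k(z)$. This forces $|D\Phi_k(z)|>\sigma_k(z)$ and $\Phi_k(z)\notin O'$. Hence (H2) holds with $\Theta(B\setminus O')$, and the claim is proved.

\medskip\noindent\textbf{Step 3: exhausting $B$.}
We apply Step 2 repeatedly, with $\kappa=1+C|I|$ each time. This produces sets $B_0=B,B_1,\dots$, each a compact subset of a Lipschitz curve. Fix a small $\eps>0$. The constants below depend only on the charts and on $\Hh^1(B)$.

Suppose that $\Hh^1(B_j)>\eps$. The set $B_j$ is rectifiable, so it has an approximate tangent $\Hh^1$-a.e. By the pigeonhole principle, there are a rotated chart and a compact set $S_j\subset B_j$ in its disc of radius $1/2$ with the following properties: $\Hh^1(S_j)\ge c\eps\Hh^1(B_j)$, and on $S_j$ the tangent makes an angle at most $\eps$ with the $x_1$-axis.

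By the area formula, the projection of $S_j$ to the $x_2$-axis has measure at most $C\eps\Hh^1(S_j)$. So it lies in the interior of a set $I$ as in Step 1 with $|I|\le2C\eps\Hh^1(S_j)$. We apply Step 2 with $O'\supset S_j$. For small $\eps$,
\[
\Hh^1(B_{j+1})\le(1+C|I|)\big(\Hh^1(B_j)-\Hh^1(S_j)\big)\le\Hh^1(B_j)-\tfrac12\Hh^1(S_j).
\]
After finitely many steps we reach $\Hh^1(B_j)\le\eps$. Moreover $\sum_j\Hh^1(S_j)\le2\Hh^1(B)$, so the measures $|I|$ used so far add up to at most $C\eps$.

We then apply Step 2 once in each chart. We choose $O'$ to contain the part of the current set that lies in the closed disc of radius $3/4$. This is possible with $|I|\le C\eps$. These last steps move points by at most $C\eps$ in total. So a point that starts in the disc of radius $1/2$ of some chart is still in the disc of radius $3/4$ when that chart is treated, and it is removed then at the latest.

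The final set is empty. By (H2), the final maps satisfy $|D\Phi'_k|\le\sigma'_k$ for large $k$. The product of all the factors $\kappa$ is at most $1+C\eps$, and the total displacement is at most $C\eps+o(1)$. Property \eqref{eq:cost} is preserved under finitely many steps, with this product as its constant. Choosing $\eps$ small in terms of $\delta$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{APS} {\sc B.~Allen, R.~Perales, and C.~Sormani}, {\em Volume above distance below}, J. Differential Geom., 126 (2024).

\bibitem{AFP} {\sc L.~Ambrosio, N.~Fusco, and D.~Pallara}, {\em Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{AIM} {\sc K.~Astala, T.~Iwaniec, and G.~Martin}, {\em Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

\bibitem{BO} {\sc J.-D.~Boissonnat and S.~Oudot}, {\em Provably good sampling and meshing of surfaces}, Graphical Models, 67 (2005), pp.~405--451.

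\bibitem{BBF} {\sc A.~Braides, G.~Buttazzo, and I.~Fragal\`a}, {\em Riemannian approximation of Finsler metrics}, Asymptot. Anal., 31 (2002), pp.~177--187.

\bibitem{BZ} {\sc Yu.~D.~Burago and V.~A.~Zalgaller}, {\em Isometric piecewise linear immersions of two-dimensional manifolds with polyhedral metrics into $\R^3$}, St. Petersburg Math. J., 7 (1996), pp.~369--385.

\bibitem{CS} {\sc M.~Camar-Eddine and P.~Seppecher}, {\em Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci., 12 (2002), pp.~1153--1176.

\bibitem{CCT} {\sc B.~Charlier, N.~Charon, and A.~Trouv\'e}, {\em The fshape framework for the variability analysis of functional shapes}, Found. Comput. Math., 17 (2017), pp.~287--357.

\bibitem{DM} {\sc G.~Dal~Maso}, {\em An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.

\bibitem{HKST} {\sc J.~Heinonen, P.~Koskela, N.~Shanmugalingam, and J.~T.~Tyson}, {\em Sobolev Spaces on Metric Measure Spaces}, Cambridge University Press, 2015.

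\bibitem{HPW} {\sc K.~Hildebrandt, K.~Polthier, and M.~Wardetzky}, {\em On the convergence of metric and geometric properties of polyhedral surfaces}, Geom. Dedicata, 123 (2006), pp.~89--112.

\bibitem{Iv} {\sc S.~V.~Ivanov}, {\em Volumes and areas of Lipschitz metrics}, St. Petersburg Math. J., 20 (2009), pp.~381--405.

\bibitem{IO} {\sc T.~Iwaniec and J.~Onninen}, {\em Monotone Sobolev mappings of planar domains and surfaces}, Arch. Ration. Mech. Anal., 219 (2016), pp.~159--181; arXiv:1505.06439.

\bibitem{MT} {\sc J.-M.~Morvan and B.~Thibert}, {\em Approximation of the normal vector field and the area of a smooth surface}, Discrete Comput. Geom., 32 (2004), pp.~383--400.

\bibitem{Mu} {\sc S.~M\"uller}, {\em Higher integrability of determinants and weak convergence in $L^1$}, J. Reine Angew. Math., 412 (1990), pp.~20--34.

\bibitem{Mum} {\sc D.~Mumford}, {\em A remark on Mahler's compactness theorem}, Proc. Amer. Math. Soc., 28 (1971), pp.~289--294.

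\bibitem{NCT} {\sc G.~Nardi, B.~Charlier, and A.~Trouv\'e}, {\em The matching problem between functional shapes via a $BV$ penalty term: a $\Gamma$-convergence result}, arXiv:1503.07685.

\bibitem{NR1} {\sc D.~Ntalampekos and M.~Romney}, {\em Polyhedral approximation of metric surfaces and applications to uniformization}, arXiv:2107.07422.

\bibitem{NR2} {\sc D.~Ntalampekos and M.~Romney}, {\em Polyhedral approximation and uniformization for non-length surfaces}, arXiv:2206.01128.

\end{thebibliography}

\end{document}
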